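# SPSA under ℓ_ρ conditions: how the number of measurements depends on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of $q$ variables is minimized from its values, measured at freely chosen points in almost arbitrary noise. Its gradient is Lipschitz in the $\ell_\rho$ norm, $1<\rho<2$, and the initial error is bounded in the same norm. With the constants of the problem fixed, we prove that the number of measurements needed for a fixed small accuracy has exact order $q^{\max\{1/2,\,2-2/\rho\}}$. Accuracy means the Euclidean error under a Lyapunov condition, the excess loss for convex functions, or the Euclidean norm of the gradient in general. The loss may also contain a random parameter subject to weak moment conditions. The order is then unchanged if the parameter is held for two measurements, and becomes $q$ if it is redrawn each time. An SPSA procedure attains the upper bounds. The lower bounds hold for all adaptive algorithms, already in Gaussian white noise.

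**Key–Words:** Stochastic approximation, Simultaneous perturbation, Arbitrary noise, High dimension, Lower bounds

## 1 Introduction

Simultaneous perturbation stochastic approximation (SPSA) [2, 3, 4] uses one or two measurements per iteration, whatever the number $q$ of parameters. The cost of tuning a system, however, is the total number of measurements. Can this total be much smaller than $q$ when the measurements are noisy?

Under the usual Euclidean conditions it cannot. For strongly convex functions with Lipschitz gradient, the minimax excess loss after $n$ measurements is of order $q/\sqrt n$ [5, 6]. A fixed accuracy therefore costs $q^2$ measurements. Sharp bounds for smoother functions are given in [7].

Vakhitov and Granichin [1] stated the conditions for SPSA in the $\ell_\rho$ norm, $1<\rho\le2$, in order to treat heavy-tailed disturbances. We show that these conditions also change the dependence on the dimension. Suppose that the Lipschitz constant of the gradient and the initial error are bounded in $\ell_\rho$, and that the noise is additive with bounded mean absolute increments. For a fixed small Euclidean accuracy and, say, a strongly convex loss, the necessary and sufficient number of measurements has the following order.

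| $1<\rho\le 4/3$ | $4/3\le\rho<2$ | $\rho=2$ |
|---|---|---|
| $\sqrt q$ | $q^{2-2/\rho}$ | $q^2$ |

There are no logarithmic gaps. For every $\rho<2$ and large $q$, the system can be tuned with fewer measurements than it has parameters. Theorem 1 proves this, also covers convex and nonconvex losses, and settles the general observation model of [1]. Theorem 2 gives the joint dependence on dimension, accuracy and noise level for additive noise under a Euclidean Lyapunov condition.

The closest earlier results use sparsity. Wang et al. [8] and Cai et al. [9] obtain a logarithmic dependence on $q$. They assume that the gradient is sparse or compressible everywhere and that the absolute values of *all* entries of the Hessian have a bounded sum. For a $\mu$-strongly convex function this sum is at least $\mu q$. The papers [10, 11] require sparsity only of the solution, but their function values contain no additive noise, so the perturbation can be taken arbitrarily small. We know of no earlier work that gives the first two entries of the table.

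The two exponents have different causes. Let every coordinate be perturbed by $\pm\beta$. Unit noise then requires about $\beta^{-2}$ measurements. The bias of a partial derivative can reach $\beta q^{1-1/\rho}$, which leads to $q^{2-2/\rho}$. The curvature in the other coordinates acts as additional noise of size $\beta^2\sqrt q$, which leads to $\sqrt q$. The main task is to prove that no algorithm avoids either effect.

Several ingredients are borrowed. Successive discarding of coordinates comes from distilled sensing [12] and sequential halving [13]. Keeping more coordinates than the target has is the device of [14]. Clipping is standard for heavy tails [15], and a Poincaré inequality is used in [6] to bound the variance of gradient estimates. Our reduction to testing is Assouad's, as applied to adaptive sensing in [16]. Hiding a large coordinate among many small ones is familiar from communication complexity [17] and, with a Gaussian background, from sparse recovery [18]. Here the background must be bounded and the measurements are real-valued and adaptive. Lemma 4 treats this case.

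## 2 Problem statement and SPSA algorithm

Let $F(x,w)$ be differentiable in $x\in\mathbb R^q$. At points $x_1,x_2,\dots$ of our choice we observe

$$y_n=F(x_n,w_n)+v_n. \tag{1}$$

The $w_n$ have a common unknown distribution, and $v_n$ is noise. The function $f(x)=\mathrm E_wF(x,w)$ has a global minimizer $\theta$. The initial estimate is placed at the origin.

We distinguish two schemes. In the *renewed* scheme every $w_n$ is drawn afresh. In the *paired* scheme $w_{2n-1}$ is drawn afresh and $w_{2n}=w_{2n-1}$. The paired scheme contains the *additive* model

$$y_n=f(x_n)+v_n. \tag{2}$$

An algorithm chooses $x_n$ as a measurable function of the earlier observations and of its own independent random variables $\Delta_1,\dots,\Delta_n$. It may use the constants in the conditions below.

**Problem.** Find the least number $N$ of measurements with which some algorithm reaches a given accuracy, with probability at least $2/3$, for every admissible function and noise.

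We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $e_1,\dots,e_q$ for the standard basis. The vector $x_I$ is $x$ with the coordinates $x^{(i)}$, $i\notin I$, set to zero.

In our procedure the $\Delta_n$ are uniform on $\{-1,1\}^q$. Let $\psi_\tau(y)=\max\{-\tau,\min\{\tau,y\}\}$. A *batch* at a point $x$ on a set of coordinates $I$ uses $m$ pairs of measurements, numbered here from the start of the batch:

$$x_n=x+\beta(\Delta_n)_I,\qquad \hat g=\frac1{m\beta}\sum_{n=1}^m(\Delta_{2n})_I\,\psi_\tau(y_{2n}-y_{2n-1}). \tag{3}$$

A *step* from $x$, with gain $\alpha$ and integer stopping size $k$, begins with $I_0=\{1,\dots,q\}$. For $j=0,1,\dots$ it does the following.

1. Run a batch at $x$ on $I_j$ with parameters $\beta_j,\tau_j,m_j$. Put $\hat z_j=x_{I_j}-\alpha\hat g$.
2. If $|I_j|\le k$, stop and return $x^+=\hat z_j$.
3. Otherwise let $I_{j+1}$ consist of the $\lceil |I_j|/2\rceil$ indices in $I_j$ with the largest $|\hat z_j^{(i)}|$.

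The estimates are

$$\hat\theta_0=0,\qquad \hat\theta_{l+1}=\mathcal P_\Theta(\hat\theta_l^{\,+}), \tag{4}$$

where $\mathcal P_\Theta$ is the Euclidean projection on a closed convex set $\Theta$. The parameters are specified in Section 5.

## 3 Main conditions

Let $\rho\in(1,2]$, $\rho'=\rho/(\rho-1)$ and $V(x)=\|x-\theta\|_\rho^\rho$. The first three conditions are taken from [1].

**(A)** $(\nabla V(x),\nabla f(x))\ge\mu V(x)$ for all $x$.

**(A′)** $(x-\theta,\nabla f(x))\ge\mu\|x-\theta\|^2$ for all $x$.

**(B)** $\|\nabla F(x,w)-\nabla F(x',w)\|_\rho\le M\|x-x'\|_\rho$ for all $x,x',w$.

**(C)** $\|\theta\|_\rho\le R$, that is, $V(\hat\theta_0)\le R^\rho$.

**(D)** $\mathrm E_w|F(\theta,w)-f(\theta)|\le\sigma$ and $\mathrm E_w\|\nabla F(\theta,w)\|^\rho\le G^\rho$.

**(E)** $\mathrm E|v_{2n}-v_{2n-1}|\le\sigma$ for all $n$. The sequence $(\Delta_n,w_n,v_n)$ is adapted to a filtration $\mathcal F_n$. Each $\Delta_n$ is independent of $(\mathcal F_{n-1},w_n,v_n)$, and each freshly drawn $w_n$ is independent of $\mathcal F_{n-1}$.

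Thus the noise may be biased or deterministic, may have infinite variance, and may depend on $w_n$ and on all earlier perturbations.

Condition (B) implies

$$\|\nabla F(x,w)-\nabla F(x',w)\|_p\le M\|x-x'\|_p,\qquad \rho\le p\le\rho'. \tag{5}$$

Indeed, the Hessian of a mollification of $F(\cdot,w)$ has norm at most $M$ on $\ell_\rho$. It is symmetric, so it has the same norm on $\ell_{\rho'}$. The Riesz–Thorin theorem covers the intermediate $p$, and we pass to the limit. By (B), (D) and dominated convergence, $\nabla f=\mathrm E_w\nabla F$, so $f$ also satisfies (5).

## 4 Accuracy of the estimates

Throughout, $\sigma>0$, $0<\mu\le M/3$ and $0<\varepsilon\le R/120$.

**Theorem 1.** *Let $1<\rho<2$ and $G>0$, and assume* (B)–(E). *Consider any one of the following problems:*

(a) *$f$ satisfies* (A), *and the goal is $\|\hat\theta-\theta\|\le\varepsilon$;*

(b) *$f$ is convex, and the goal is $f(\hat\theta)-f(\theta)\le M\varepsilon^2$;*

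(c) *nothing more is assumed, and the goal is $\|\nabla f(\hat\theta)\|\le M\varepsilon$.*

*There are constants $c,C>0$, depending on $\rho,\mu,M,R,\sigma,G,\varepsilon$ but not on $q$, such that:*

1) *in the additive model and in the paired scheme,*
$$c\,q^{\max\{1/2,\,2-2/\rho\}}\le N\le C\,q^{\max\{1/2,\,2-2/\rho\}};$$

2) *in the renewed scheme, $cq\le N\le Cq$.*

*In problems* (a) *and* (b), *$C$ is at most polynomial in $1/\varepsilon$.*

**Theorem 2.** *Let $1<\rho\le2$. Consider the additive model under* (A′), (B), (E), *with the goal $\|\hat\theta-\theta\|\le\varepsilon$. Assume one of the following:*

(i) *$\|\theta\|\le R$, and $\theta$ has at most $s$ nonzero coordinates, $1\le s\le q$;*

(ii) (C) *holds. In this case put $s=\min\{q,\lceil(R/\varepsilon)^{2\rho/(2-\rho)}\rceil\}$, with $s=q$ for $\rho=2$.*

*Denote*
$$T=\frac{\sigma s}{M\varepsilon^2},\qquad \Phi=T^2\Big(\frac qs\Big)^{2-2/\rho}+T\sqrt q .$$
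*Then, with positive constants depending only on $\rho$ and $\mu/M$,*
$$c\,(\Phi+s)\le N\le C\big(\Phi+s\ln^C(qR/\varepsilon)\big).$$

In both theorems the upper bounds are attained by (4), and the lower bounds hold for independent Gaussian $v_n$. The proofs are in Section 5.

**Note 1.** If the absolute row sums of the Hessian are at most $M$, then (B) holds for every $\rho$. This covers networks in which each parameter enters a bounded number of uniformly smooth local losses, each with a bounded number of arguments. For such systems, with additive noise and $\|\theta\|_{4/3}\le R$, the order is $\sqrt q$. For large $q$ the lower bound already holds for separable strongly convex functions whose minimizer has at most one nonzero coordinate.

**Note 2.** Both $\ell_\rho$ bounds matter. If (B) holds only for $\rho=2$, Theorem 2(i) gives the order $q$ even for $s=1$. If the initial error is bounded only in the Euclidean norm, then $s=q$ and the order is $q^2$. For fixed $q$ and $\varepsilon\to0$, case (ii) returns to the classical order $\sigma^2q^2/(M^2\varepsilon^4)$. The gain is therefore an effect of high dimension.

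**Note 3.** The unprojected procedures of [1] cannot achieve these sublinear bounds. After $n$ iterations their estimate lies in the span of $n$ random vectors that do not depend on $f$. The squared distances of $e_1,\dots,e_q$ from this span sum to at least $q-n$. Hence, for some $\theta=Re_j$, the mean square error is at least $R^2(1-n/q)$.

**Note 4.** The Euclidean error cannot be replaced by the $\ell_\rho$ error used in [1]. Family III below, with $s=q$ and $a=Rq^{-1/\rho}/4$, shows that $\ell_\rho$ accuracy $R/80$ needs at least $cq$ measurements.

## 5 Proof of Theorems 1 and 2

In Sections 5.1–5.3 we rescale the observations so that $M=1$. Note that $2-2/\rho=2/\rho'$.

### 5.1 One batch

Let $x$ and $I$, with $|I|=d$, be determined before the batch. Let $\Omega$ be an event, also determined before it, on which $\|x-\theta\|\le r$. Write $\mathrm E'\{\cdot\}=\mathrm E\{1_\Omega\,\cdot\}$. Put

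$$H=G+r,\qquad \Gamma(\beta,d)=4(\sigma_*+\beta H+\beta^2d^{\kappa}).$$

Here $\kappa=1/2$, $\sigma_*=\sigma$ in the paired scheme, and $\kappa=1$, $\sigma_*=\sigma+Gr+r^2$ in the renewed scheme. On $\Omega$ we have $\mathrm E_w\|\nabla F(x,w)\|^\rho\le H^\rho$.

**Lemma 1.** *We have $\hat g-(\nabla f(x))_I=b_1+b_2+b_3$, where*
$$\|b_1\|_{\rho'}\le2\beta d^{1/\rho'},\qquad \mathrm E'\|b_2\|\le2H(\Gamma/\tau)^{1/\rho'}.$$
*Given the past before the batch, each coordinate of $b_3$ has second moment at most $\tau^2/(m\beta^2)$.*

*Proof.* Fix $w$ and let $h(\Delta)=F(x+\beta\Delta_I,w)$. For $i\in I$, let $D_ih$ be half the difference between the values of $h$ at $\Delta^{(i)}=1$ and $\Delta^{(i)}=-1$. Then $D_ih/\beta$ is the average of $\partial_iF$ along an edge of the cube. Consequently,

$$D_ih=\beta\big(\partial_iF(x,w)+b^{(i)}(\Delta)\big),\qquad |b^{(i)}(\Delta)|\le|\partial_iF(x+\beta\Delta_I,w)-\partial_iF(x,w)|+\beta .$$

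By (5),
$$\|b(\Delta)\|_p\le2\beta d^{1/p}\quad\text{for }p=2,\rho'. \tag{6}$$

Let $\bar y=y_{2n}-y_{2n-1}$. We first check that $\mathrm E'|\bar y|\le\Gamma$. The Poincaré inequality on the cube gives
$$\operatorname{Var}h\le\sum_i\mathrm E(D_ih)^2\le\beta^2\big(\|\nabla F(x,w)\|+2\beta\sqrt d\big)^2.$$
In the paired scheme both measurements use the same $h$ at independent arguments. So $\mathrm E'|\bar y|\le\sigma+\sqrt2\,\beta(H+2\beta\sqrt d)\le\Gamma$.

In the renewed scheme, expansion at $\theta$ gives $\mathrm E_w|F(x,w)-f(x)|\le\sigma_*$ on $\Omega$. Expansion at $x$ then gives $\mathrm E'|\bar y|\le\sigma+2\sigma_*+2\beta H+\beta^2d\le\Gamma$.

Now condition on $\mathcal G=(\mathcal F_{2n-1},w_{2n},v_{2n})$ and take $w=w_{2n}$. Then $\Delta=\Delta_{2n}$ is uniform, and $\bar y$ equals $h(\Delta)$ plus a constant. Thus $D_i\psi_\tau(\bar y)=\lambda_iD_ih$ with $0\le\lambda_i\le1$. We may take $\lambda_i=1$ when $|\bar y|\le\tau$ at both ends of the edge. Hence $\mathrm E_\Delta(1-\lambda_i)\le2\pi_n$, where $\pi_n=\mathrm P\{|\bar y|>\tau\mid\mathcal G\}$.

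Since $\mathrm E_\Delta\{\Delta^{(i)}\psi_\tau(\bar y)\}=\mathrm E_\Delta D_i\psi_\tau(\bar y)$, we obtain
$$\beta^{-1}\mathrm E\{\Delta^{(i)}\psi_\tau(\bar y)\mid\mathcal G\}=\partial_iF(x,w)+\mathrm E_\Delta\{\lambda_ib^{(i)}\}-\mathrm E_\Delta\{1-\lambda_i\}\,\partial_iF(x,w).$$
The vector of second terms obeys (6). The vector of third terms has norm at most $2\pi_n\|\nabla F(x,w)\|$. By the Hölder and Markov inequalities, its $\mathrm E'$-mean is at most $2H(\mathrm E'\pi_n)^{1/\rho'}\le2H(\Gamma/\tau)^{1/\rho'}$.

Take expectations given $\mathcal F_{2n-2}$ and average over the pairs. The three terms become $(\nabla f(x))_I$, $b_1$ and $b_2$. Each coordinate of the remainder $b_3$ is an average of $m$ martingale differences with conditional variances at most $\tau^2/\beta^2$. ∎

### 5.2 One step

Choose $0<\alpha\le1$, integers $1\le s\le q$ and $k\ge4s$, and a tolerance $0<\delta\le H$. The sizes $d_j=|I_j|=\lceil q/2^j\rceil$ and the last index $J$ are not random. Put $\delta_j=\delta/(j+1)^2$, $a_j=\delta_j/\sqrt s$ and

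$$\beta_j=\min\Big\{a_j\Big(\frac s{d_j}\Big)^{1/\rho'},\Big(\frac{\sigma_*}{d_j^\kappa}\Big)^{1/2}\Big\},\quad \tau_j=\Gamma(\beta_j,d_j)\Big(\frac H{\delta_j}\Big)^{\rho'},\quad m_j=\Big\lceil\frac{\tau_j^2}{\beta_j^2a_j^2}\Big\rceil .$$

**Lemma 2.** *Let $z=x-\alpha\nabla f(x)$. Let $u$ have at most $s$ nonzero coordinates and be determined before the step; the algorithm need not know it. Then*
$$\|x^+-u\|\le\big(1+7\sqrt{s/k}\big)\|z-u\|+\zeta,\qquad \zeta\ge0,\quad \mathrm E'\zeta\le20\,\delta\sqrt{k/s}.$$
*With $T_*=\sigma_*s/H^2$, the number of measurements is at most*
$$C_\rho\Big(\frac H\delta\Big)^{2\rho'+4}\Big[T_*^2\Big(\frac qs\Big)^{2/\rho'}+T_*q^\kappa+s\big(1+\ln(q/s)\big)^{4\rho'+9}\Big]. \tag{7}$$

*Proof.* Let $\nu_j=\hat z_j-z_{I_j}$. For any $U\subset I_j$ determined before batch $j$, Lemma 1 and Hölder's inequality give
$$\mathrm E'\|(\nu_j)_U\|\le2a_js^{1/\rho'}\bar d^{\,1/2-1/\rho'}+2\delta_j+a_j\sqrt{\bar d}\le5\delta_j\sqrt{\bar d/s}, \tag{8}$$
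where $\bar d\ge s$ is any nonrandom bound on $|U|$.

Let $S$ be the support of $u$. Since $z_{I_J}-u=(z-u)_{I_J\cup S}-z_{S\setminus I_J}$,
$$\|x^+-u\|\le\|\nu_J\|+\|z-u\|+\|z_{S\setminus I_J}\|.$$
For $j<J$ we have $d_j>4s$, so at least $d_j/4$ of the retained indices lie outside $S$. Every discarded index $i$ therefore satisfies
$$|\hat z_j^{(i)}|\le2d_j^{-1/2}\|(\hat z_j)_{I_j\setminus S}\|\le2d_j^{-1/2}(\|z-u\|+\|\nu_j\|).$$
It follows that
$$\|z_{S\setminus I_J}\|\le\sum_{j<J}\Big[2\sqrt{s/d_j}\,\big(\|z-u\|+\|\nu_j\|\big)+\|(\nu_j)_S\|\Big].$$
Here $d_j>2^{J-1-j}k$, so $\sum_{j<J}2\sqrt{s/d_j}\le7\sqrt{s/k}$. Let $\zeta$ collect all terms containing some $\nu_j$. By (8),
$$\mathrm E'\zeta\le5\delta\sqrt{k/s}+15\sum_j\delta_j\le20\,\delta\sqrt{k/s}.$$

For the cost, the choice of $\beta_j$ gives
$$\sigma_*/\beta_j+\beta_jd_j^\kappa\le\sigma_*a_j^{-1}(d_j/s)^{1/\rho'}+2(\sigma_*d_j^\kappa)^{1/2}.$$
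Hence $m_j\le C(H/\delta_j)^{2\rho'+4}\big[T_*^2(d_j/s)^{2/\rho'}+T_*d_j^\kappa+s\big]$. Since $d_j\le2q/2^j$, the first two terms in brackets decay geometrically, which absorbs the powers of $j+1$. Finally, $J\le1+\log_2(q/s)$. Summation gives (7). ∎

### 5.3 Upper bounds

*Theorem 1.* Take $\Theta=\{\|x\|_\rho\le R_1\}$ and consider the exact iteration
$$X_0=0,\qquad X_{l+1}=\mathcal P_\Theta(X_l-\alpha\nabla f(X_l)),\qquad l<L.$$

In problem (a), take $R_1=2R$ and $\alpha=(\mu/4)^{1/(\rho-1)}$. As in [1], we use the inequality
$$|t+h|^\rho\le|t|^\rho+\rho|t|^{\rho-1}\operatorname{sign}(t)h+2|h|^\rho.$$
With (A) and (B) it gives $V(x-\alpha\nabla f(x))\le(1-\alpha\mu/2)V(x)$. So the projection is inactive, and $\|X_L-\theta\|\le\varepsilon/2$ for some $L=O(\ln(R/\varepsilon))$.

In problem (b), take $R_1=R$, $\alpha=1$ and $L=\lceil R^2/\varepsilon^2\rceil$. The projected gradient method satisfies $f(X_L)-f(\theta)\le\|\theta\|^2/(2L)\le\varepsilon^2/2$ [19, Theorem 3.1]. Also, $f$ is $2R$-Lipschitz on $\Theta$.

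In problem (c), take $\alpha=1$, $L=\lceil4R^2/\varepsilon^2\rceil$ and $R_1=2^{L+1}R$. The projection is inactive, because $\|X_l-\theta\|_\rho\le2^lR$. Each iteration lowers $f$ by at least $\|\nabla f(X_l)\|^2/2$, and $f(0)-f(\theta)\le R^2/2$. Thus $\|X_{l+1}-X_l\|=\|\nabla f(X_l)\|\le\varepsilon/2$ for some $l<L$.

It remains to follow $X_l$ with (4). For $x\in\Theta$ we can take $r=2R_1$, and $\|z\|_\rho\le3R_1$. If $u$ keeps the $s$ coordinates of $z$ that are largest in absolute value, then
$$\|z-u\|\le s^{1/2-1/\rho}\|z\|_\rho, \tag{9}$$
since every remaining coordinate is at most $s^{-1/\rho}\|z\|_\rho$ in absolute value. Lemma 2 with $k=4s$ yields
$$\mathrm E\|x^+-z\|\le17R_1s^{1/2-1/\rho}+40\delta,$$
and the first term is absent if $s=q$.

Because $\rho<2$, this bound can be made smaller than any $\varepsilon_1>0$, with $s$ and $1/\delta$ bounded independently of $q$ and polynomially in $1/\varepsilon_1$. The exact iteration map is $2$-Lipschitz, and in problem (b) it is nonexpansive. Therefore
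$$\mathrm E\max_{l\le L}\|\hat\theta_l-X_l\|\le2^L\varepsilon_1,$$
with $L\varepsilon_1$ in place of $2^L\varepsilon_1$ in problem (b).

In (a) and (b), return $\hat\theta_L$. In (c), return the $\hat\theta_l$ with the smallest $\|\hat\theta_{l+1}-\hat\theta_l\|$. The gradient there has norm at most $\varepsilon/2+5\max_l\|\hat\theta_l-X_l\|$. In each case, for small enough $\varepsilon_1$, Markov's inequality gives the goal with probability at least $2/3$. By (7) the cost is at most $C(q^{2/\rho'}+q^\kappa)$. In (a) and (b), both $L$ and $1/\varepsilon_1$ are at most polynomial in $1/\varepsilon$.

*Theorem 2.* Here $G=0$. Take $\Theta=\mathbb R^q$, $\alpha=\mu$ and $\gamma=\mu^2/8$. Conditions (A′) and (5) give
$$\|z-\theta\|\le\sqrt{1-\mu^2}\,\|x-\theta\|\le(1-4\gamma)\|x-\theta\|.$$
We may assume that some $u$ with at most $s$ nonzero coordinates satisfies $\|u-\theta\|\le\gamma\varepsilon/3$. In case (i), take $u=\theta$. In case (ii), apply (9) to $\theta$ after enlarging $s$ by a constant factor, but not beyond $q$. This changes $\Phi$ by at most a constant factor.

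Let $k=\lceil49s/\gamma^2\rceil$ and $r_l=(1-\gamma)^lR$. Let $L$ be the first index with $r_L\le\varepsilon$. In step $l<L$ use
$$H=r_l,\qquad \delta=\frac{\gamma r_l\sqrt{s/k}}{120(L-l)^2}.$$
On the event $\Omega=\{\|\hat\theta_l-\theta\|\le r_l\}$, Lemma 2 gives
$$\|\hat\theta_{l+1}-\theta\|\le(1+\gamma)(1-4\gamma)r_l+3\|u-\theta\|+\zeta\le(1-2\gamma)r_l+\zeta .$$
The probability that $\Omega$ holds and $\zeta>\gamma r_l$ is at most $(L-l)^{-2}/6$. These probabilities sum to less than $1/3$. Outside these events, $\|\hat\theta_L-\theta\|\le\varepsilon$ by induction.

In step $l$ we have $H/\delta\le C(L-l)^2$ and $T_*\le T(1-\gamma)^{2(L-1-l)}$. Summing (7) over $l$ proves the upper bound.

### 5.4 Reduction of the lower bounds to testing

Now rescale so that $M=3/2$. Let the $v_t$ be $\mathcal N(0,\sigma^2/2)$ and independent of each other and of everything else, so that (E) holds. The algorithm makes $n$ measurements. By conditioning on its own randomness, we may treat it as deterministic.

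All our functions have a Hessian within $1/2$ of the identity in the $\ell_\rho$ operator norm. By symmetry and interpolation, the same is true in the Euclidean operator norm. They therefore satisfy (B), are $1/2$-strongly convex, and satisfy (A′). Hölder's inequality gives $(\nabla V,\nabla f)\ge\rho V/2$, so (A) holds too.

Take $s$ disjoint blocks of $D$ coordinates each. Draw $\omega\in\{0,1\}^q$ as follows. Independently for each block, leave it empty with probability $1/2$, and otherwise put a single one at a uniform position in it. All other entries are zero.

The function will depend on $\omega$ and possibly on an independent random vector $\eta$. Its minimizer will have at most $s$ nonzero coordinates, with
$$|\theta^{(i)}|\le a\ \text{ if }\omega_i=0,\qquad 2a\le\theta^{(i)}\le6a\ \text{ if }\omega_i=1. \tag{10}$$
Let $Q_\omega$ be the law of the observations, averaged over $\eta$. Put
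$$\Xi=\max_\omega\sum_j\mathrm{TV}(Q_\omega,Q_{\omega+e_j})^2,$$
where TV is the total variation distance and $j$ runs over the coordinates of the empty blocks of $\omega$.

**Lemma 3.** *If $\Xi\le sD/400$, then with probability greater than $1/3$ more than $s/10$ coordinates of $\hat\theta-\theta$ are at least $a/2$ in absolute value.*

*Proof.* Declare a block occupied if some coordinate of $\hat\theta$ in it exceeds $3a/2$. By (10), a wrong decision produces a coordinate error of at least $a/2$ in that block. By convexity of TV, the probability of a wrong decision on a block $B$ is at least
$$\frac12-\frac1D\sum_{j\in B}\mathrm E_\omega\big\{1_{B\text{ empty}}\,\mathrm{TV}(Q_\omega,Q_{\omega+e_j})\big\}.$$
By the Cauchy–Schwarz inequality, the expected fraction of wrong decisions is at least $1/2-\sqrt{\Xi/(sD)}\ge0.45$. So this fraction exceeds $0.1$ with probability at least $0.35/0.9>1/3$. ∎

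We set $a=20\varepsilon/\sqrt s$, so that $T$ is a constant multiple of $\sigma/a^2$. The conclusion of Lemma 3 then gives $\|\hat\theta-\theta\|^2>10\varepsilon^2$. By strong convexity, $f(\hat\theta)-f(\theta)>M\varepsilon^2$ and $\|\nabla f(\hat\theta)\|>M\varepsilon$ as well. Thus all three goals fail.

Moreover, $\|\theta\|\le120\varepsilon\le R$ and $\|\theta\|_\rho\le120\,\varepsilon s^{1/\rho-1/2}$. For Theorem 1 we take $s=1$. For Theorem 2(ii) we reduce $s$ by at most a constant factor so that (C) holds.

### 5.5 A large coordinate in a bounded background

Let $p(\eta)$ be the density proportional to $\prod_i\cos^6\eta_i$ on the cube $|\eta_i|<\pi/2$, in any dimension. Put $\xi_i=\tan\eta_i$. Then $\nabla\ln p=-6\xi$, $\mathrm E\xi_i=0$ and $\mathrm E\xi_i^2=1/5$.

For every $\eta$ in the cube and every $u$,
$$\Big(1-\frac{p(\eta-u)}{p(\eta)}\Big)_+\le6|(\xi,u)|+4\sqrt W,\qquad W=\sum_iu_i^2(1+\xi_i^2). \tag{11}$$
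This is trivial if $W\ge1/16$. Otherwise $|u_i|\le1/4$ and $|u_i\xi_i|\le1/4$. Write
$$\frac{\cos(\eta_i-u_i)}{\cos\eta_i}=\cos u_i+\xi_i\sin u_i=1+z_i.$$
Then $|z_i-\xi_iu_i|\le u_i^2$ and $|z_i|\le1/2$. In particular, $\eta-u$ is in the cube. From $\ln(1+z_i)\ge z_i-z_i^2$, the logarithm of the ratio in (11) is at least $6(\xi,u)-12W$. Now (11) follows from $1-t\le-\ln t$ and $12W\le3\sqrt W$.

**Lemma 4.** *Let $\eta$ have density $p$, and let $Y_t=(A_t,\eta)+v_t$ for $t\le n$. Here each vector $A_t$ is an arbitrary measurable function of $Y_1,\dots,Y_{t-1}$. Let $Q$ be the law of $Y=(Y_1,\dots,Y_n)$, and let $Q_j$ be its law when $\eta$ is replaced by $\eta+Ke_j$. Then, for every $K$,*
$$\sum_j\mathrm{TV}(Q,Q_j)^2\le88K^2n.$$

*Proof.* All expectations refer to the unshifted model. Let $\Pi_t$ be the orthogonal projector on the span of $A_1,\dots,A_t$, and let $\Pi=\Pi_n$. We first bound the finite quantities
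$$Z_1=\mathrm E\|\Pi\xi\|^2,\qquad Z_2=\mathrm E\sum_i\Pi_{ii}\xi_i^2 .$$

Given $Y_1,\dots,Y_t$, the density of $\eta$ is $p(\eta)$ times a smooth function of $\Pi_t\eta$. Let $u,u'$ be determined by these observations, with $\Pi_tu=0$. Integration by parts in the direction $u$ gives
$$6\,\mathrm E\{(\xi,u)(\xi,u')\mid Y_1,\dots,Y_t\}=\mathrm E\Big\{\sum_iu_iu_i'(1+\xi_i^2)\,\Big|\,Y_1,\dots,Y_t\Big\}. \tag{12}$$
There is no boundary term, because $\xi_ip(\eta)$, extended by zero, is continuously differentiable.

We have $\Pi_t-\Pi_{t-1}=o_to_t^{\mathrm T}$, where $o_t$ is determined by $Y_1,\dots,Y_{t-1}$ and $\Pi_{t-1}o_t=0$. Apply (12) at time $t-1$ with $u=u'=o_t$, and sum over $t$. Since $\operatorname{tr}\Pi\le n$,
$$6Z_1\le n+Z_2 .$$

Next apply (12) at time $n$ with $u=e_i-\Pi e_i$ and $u'=e_i$:
$$6\,\mathrm E\{\xi_i^2-\xi_i(\Pi\xi)_i\mid Y\}\le1+\mathrm E\{\xi_i^2\mid Y\}.$$
Using $2\xi_i(\Pi\xi)_i\le\xi_i^2+(\Pi\xi)_i^2$, we get
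$$2\,\mathrm E\{\xi_i^2\mid Y\}\le1+3\,\mathrm E\{(\Pi\xi)_i^2\mid Y\}.$$
Multiply by $\Pi_{ii}\in[0,1]$, sum over $i$ and take expectations. This gives $2Z_2\le n+3Z_1$. The two inequalities together yield $Z_2\le n$ and $Z_1\le n/3$.

Fix a value $y$ of $Y$. This fixes all the $A_t$ and $\Pi$. For $u=K\Pi e_j$ we have $(A_t,Ke_j)=(A_t,u)$ for every $t$. With $p_v$ denoting the density of the noise, the density of $Q_j$ at $y$ is therefore
$$\int p(\eta-u)\prod_tp_v\big(y_t-(A_t,\eta)\big)\,d\eta .$$
The density of $Q$ is the same integral with $u=0$. Hence $\mathrm{TV}(Q,Q_j)\le\mathrm E\big(1-p(\eta-u)/p(\eta)\big)_+$. By (11),
$$\mathrm{TV}(Q,Q_j)^2\le72K^2\,\mathrm E(\Pi\xi)_j^2+32K^2\,\mathrm E\sum_i\Pi_{ij}^2(1+\xi_i^2).$$
Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the sum over $j$ is at most $72K^2Z_1+32K^2(n+Z_2)\le88K^2n$. ∎

### 5.6 Four families of functions

Fix a smooth function $\varphi$ with $|\varphi|\le2$, $\varphi(t)=t$ on $[-1,1]$, and $\varphi=0$ outside $[-2,2]$. Unless stated otherwise, $D=\lfloor q/s\rfloor$, so that $sD\ge q/2$.

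For two functions in the additive model, Pinsker's inequality and the chain rule for relative entropy give
$$\mathrm{TV}^2\le\frac1{2\sigma^2}\,\mathrm E_f\sum_t\big(f(x_t)-\tilde f(x_t)\big)^2. \tag{13}$$

**Family I: the term $T^2(q/s)^{2/\rho'}$.** Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\Lambda(z)=\sum_i\omega_i\varphi(z^{(i)}),\qquad \Psi(z)=\frac1s\sum_i|\varphi(z^{(i)})|^{\rho'},\qquad h=\chi(\Psi)\Lambda .$$
These functions are $C^2$, because $\rho'\ge2$. We have
$$\nabla^2h=\chi\nabla^2\Lambda+\chi'\Lambda\nabla^2\Psi+\chi'(\nabla\Psi\nabla\Lambda^{\mathrm T}+\nabla\Lambda\nabla\Psi^{\mathrm T})+\chi''\Lambda\nabla\Psi\nabla\Psi^{\mathrm T}.$$
The first two matrices are diagonal with bounded entries, since $|\Lambda|\le2s$. On the set $\Psi\le2$, for $r\in\{\rho,\rho'\}$,
$$\|\nabla\Lambda\|_r\le Cs^{1/r},\qquad\|\nabla\Psi\|_r\le C_\rho s^{1/r-1}.$$
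The second bound uses $(\rho'-1)r\ge\rho'$. The $\ell_\rho$ operator norm of $u\tilde u^{\mathrm T}$ is $\|u\|_\rho\|\tilde u\|_{\rho'}$. So the norm of $\nabla^2h$ is bounded by a constant depending only on $\rho$.

For a small enough $c_1=c_1(\rho)<1$ and $\lambda=2a/c_1$, the function
$$f_\omega(x)=\tfrac12\|x\|^2-c_1\lambda^2h(x/\lambda)$$
is therefore admissible. Near $z=c_1\omega$ we have $h(z)=(\omega,z)$, so the minimizer is $2a\omega$. By Hölder's inequality, at every $x$,
$$\sum_j(f_{\omega+e_j}(x)-f_\omega(x))^2\le c_1^2\lambda^4q^{1-2/\rho'}(2s)^{2/\rho'}.$$
By (13), $\Xi\le Cna^4\sigma^{-2}q\,(s/q)^{2/\rho'}$. Lemma 3 gives $N\ge cT^2(q/s)^{2/\rho'}$.

**Family II: the term $T\sqrt q$.** Write $\varphi_b(t)=b\,\varphi(t/b)$. Put
$$c_2=\frac1{2(1+\pi)\max|\varphi''|},\qquad \lambda=\frac{3a}{c_2},\qquad b^2=\frac\sigma{\sqrt q}.$$
If $b>\lambda$, then $\sqrt q\le CT$, and Family I already gives the bound. Suppose that $b\le\lambda$. With $\eta$ distributed according to $p$, let
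$$f_{\omega,\eta}(x)=\tfrac12\|x\|^2-c_2\sum_i\Big[\lambda\omega_i\varphi_\lambda(x^{(i)})+b\,\eta_i(\varphi_\lambda-\varphi_b)(x^{(i)})\Big].$$
The Hessian is diagonal with entries in $[1/2,3/2]$, and $\partial_if(0)=-3a\omega_i$. Hence $\theta$ has the same support as $\omega$ and satisfies (10).

For fixed $\omega$, each observation is a known quantity plus a noisy linear measurement of $\eta$, as in Lemma 4. Passing from $\omega$ to $\omega+e_j$ amounts to two changes. First, $\eta$ is shifted by $(\lambda/b)e_j$. Second, the term $-3a\varphi_b(x^{(j)})$ is added, whose absolute value is at most $6ab$.

Apply Lemma 4 to the first change. Apply (13), for each $\eta$, to the second. The triangle inequality gives
$$\Xi\le Cna^2\big(b^{-2}+qb^2\sigma^{-2}\big)=2Cna^2\sqrt q/\sigma .$$
Lemma 3 yields $N\ge cT\sqrt q$.

**Family III: the term $s$.** Take $D=1$, let the blocks be the first $s$ coordinates, and put
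$$f_{\omega,\eta}(x)=\tfrac12\|x\|^2-a\sum_{i\le s}\big(3\omega_i+2\eta_i/\pi\big)x^{(i)} .$$
Condition (10) holds. Lemma 4 with $K=3\pi/2$ gives $\Xi\le Cn$, so $N\ge cs$.

Families I–III belong to the additive model. They prove the lower bounds in Theorem 2 and in part 1) of Theorem 1.

**Family IV: the renewed scheme.** Take $s=1$. Let $w$ be scalar with density $p$, put $c_3=\min\{1,\sigma/a^2,G/a\}$, and let
$$F_\omega(x,w)=\tfrac12\|x\|^2-2a(\omega,x)+\frac{c_3w}{2\pi}\|x\|^2 .$$
The minimizer of $f$ is $2a\omega$, and (B) and (D) hold. Only $\omega=0$ contributes to $\Xi$.

Passing to $\omega=e_j$ adds $-2ax_t^{(j)}$ to observation $t$. If $\|x_t\|^2\ge\sigma$, represent this as a shift of $w_t$ by $u_t=-4\pi ax_t^{(j)}/(c_3\|x_t\|^2)$. Otherwise represent it as a shift of $v_t$ by $u_t'=-2ax_t^{(j)}$. The unused shift is zero. In either case,
$$\sum_j\big(u_t^2+u_t'^2/\sigma^2\big)\le\frac{Ca^2}{c_3^2\sigma}.$$

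The change of variables used in Lemma 4 gives
$$\mathrm{TV}(Q_0,Q_{e_j})\le\mathrm E(1-\mathcal L\mathcal L')_+\le\mathrm E(1-\mathcal L)_++\mathrm E(1-\mathcal L')_+,$$
where the expectations are taken under $\omega=0$ and
$$\mathcal L=\prod_t\frac{p(w_t-u_t)}{p(w_t)},\qquad \mathcal L'=\prod_t\frac{p_v(v_t-u_t')}{p_v(v_t)}.$$
The shifts are determined before $w_t$ and $v_t$ are drawn. Thus $\sum_tu_t\tan w_t$ is a martingale, and (11) bounds the first expectation by $C(\mathrm E\sum_tu_t^2)^{1/2}$. Pinsker's inequality bounds the second by $C(\mathrm E\sum_tu_t'^2/\sigma^2)^{1/2}$.

Therefore $\Xi\le Cna^2/(c_3^2\sigma)$, and Lemma 3 gives $N\ge cq$. This completes the proof of both theorems. ∎
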